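# Bounded Inputs Give Logarithmic Regret in Adaptive Linear Quadratic Gaussian (LQG) Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider an unknown, stable, partially observed linear system with Gaussian noise and quadratic cost, whose input must lie in a compact convex set at every step. Regret is measured against the best causal controller that knows the system and obeys the same constraint. Without the constraint, regret of order $\sqrt T$ is in general unavoidable, because the optimal controller hides part of the model. We show that a bound on the input removes this obstacle, and we determine the optimal order of regret at every system that meets standard minimality conditions. It is $\log T$ if the optimal inputs would reveal any change in the input matrix, and $\sqrt T$ otherwise. One algorithm, SatLqg, attains both rates without knowing the horizon or which case holds. When the constraint is an interval or a ball, every system whose input matrix has full column rank has logarithmic regret. For an arbitrary constraint set, almost every system with no more inputs than states does.

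## 1 Introduction

An agent that controls an unknown system learns from the data that its own feedback generates. If the optimal feedback reveals the whole system, learning is almost free. If it hides a part that matters, the agent must pay for experiments. Regret, the excess cost over an agent that knows the system, measures this price.

For the fully observed linear quadratic regulator (LQR), the second case is the rule. The optimal feedback leaves a family of models indistinguishable (Polderman, 1986). Regret $\tilde O(\sqrt T)$ is attainable (Abbasi-Yadkori and Szepesvári, 2011), and the exponent cannot be improved (Simchowitz and Foster, 2020).

Lale et al. (2020a,b) pursued the first case for partially observed systems. They identify the system in closed loop and stop exploring after a warm-up. Under persistence of excitation conditions on the controller, they obtain $\tilde O(\sqrt T)$ and polylogarithmic regret. Ziemann and Sandberg (2022) noted that it was not known when the optimal controller meets such a condition, and they proved $\sqrt T$ lower bounds for a class of partially observed systems. In fact, an unconstrained optimal controller never excites a long window of inputs and outputs, as we explain in Section 2.

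Lale et al. (2020a) close by proposing constrained control as future work. We show that this is the setting in which their approach succeeds.

**Contributions:** We determine the optimal order of regret for adaptive LQG control under a hard input constraint, with all system matrices and the noise covariance unknown. The benchmark is the optimal constrained controller, which is nonlinear.

We call a system *input-rich* if its optimal inputs would reveal any change in the input matrix. On such a system, we prove that every policy with sublinear regret excites the *entire* model. The reason is that a bounded signal cannot cancel a Gaussian one. Our algorithm SatLqg then has regret $O(\log T)$, and it has regret $O(\sqrt T)$ on all other systems. We prove matching local minimax lower bounds at every system, with no gap in logarithmic factors. We also give explicit conditions for input-richness. In particular, every single-input system with a nonzero input matrix is input-rich.

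**Table 1.** Regret bounds for partially observed linear systems.

| Work | Regret | Inputs | Source of excitation |
|---|---|---|---|
| Simchowitz et al. (2020); Athrey et al. (2024) | $\tilde O(\sqrt T)$ | Unconstrained | Injected noise |
| Lale et al. (2020a) | $\tilde O(\sqrt T)$ | Unconstrained | Assumed of the controller |
| Lale et al. (2020b) | $\mathrm{polylog}(T)$ | Unconstrained | Assumed of the policy class |
| **This work**, input-rich systems | $\log T$, tight | Bounded | Proved for the optimal controller |
| **This work**, other systems | $\sqrt T$, tight | Bounded | Injected noise |

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_M^2=v^\top Mv$. Convolution is $(M*v)_t=\sum_{j\ge0}M_jv_{t-j}$.

A linear system with Gaussian process and measurement noise, started in the steady state of its Kalman filter, has the innovations form
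$$x_{t+1}=Ax_t+Bu_t+Fe_t,\qquad y_t=Cx_t+e_t,\qquad x_0=0. \tag{1}$$
Here $x_t\in\mathbb R^n$ is the predicted state, $y_t\in\mathbb R^m$, and the $e_t\sim\mathcal N(0,\Sigma)$ are independent. We take (1) as the model and write $\theta=(A,B,C,F)$ and $\Theta=(\theta,\Sigma)$.

After seeing $y_0,\dots,y_t$, the agent chooses $u_t\in\mathcal U\subset\mathbb R^p$, possibly at random. It pays $c_t=\|y_t\|_Q^2+\|u_t\|_R^2$, where $Q\succeq0$ and $R\succ0$. Let $J_\star(\Theta)$ be the least long-run average expected cost of such a policy, and put
$$\mathrm{REGRET}(T)=\mathbb E\sum_{t<T}c_t-TJ_\star(\Theta).$$
We take expectations because the realized cost fluctuates on the scale $\sqrt T$ even for a known system.

**Assumption 2.1.** The known set $\mathcal U$ is compact and convex, with $0$ in its interior.

**Assumption 2.2.** The system lies in a known set $\mathcal S=\mathcal S_0\times\{\Sigma:\underline\sigma I\preceq\Sigma\preceq\bar\sigma I\}$ with $\underline\sigma>0$. The set $\mathcal S_0$ is compact, and $A$ and $A-FC$ have spectral radius below one throughout it.

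**Assumption 2.3.** For the true system, $(A,F)$ is controllable and $(A,Q^{1/2}C)$ is observable.

For $Q\succ0$, Assumption 2.3 is part of Assumption 2.2 of Lale et al. (2020a), who also assume stability. We do not need their contractibility assumption.

**Conventions.** Fix a compact neighborhood $\mathcal S^+$ of $\mathcal S$ on which $\Sigma\succ0$ and both matrices remain stable. Fix $\rho<1$ strictly larger than all their spectral radii. The $j$-th powers of these matrices are then $O(\rho^j)$ on $\mathcal S^+$, with Lipschitz constants $O(\rho^j)$ in the parameters. The same holds for convolutions of a bounded number of such sequences.

The constants $c,K>0$, and those in $\lesssim$ and $O(\cdot)$, may depend on $\mathcal S,\mathcal U,Q,R$ and the true system. They never depend on time, the policy or a candidate model.

Extend $(e_t)$ to negative times by independent copies, which do not enter (1). Let $\mathcal F_t$ be generated by $(e_s)_{s\le t}$ and the agent's randomization through time $t$. Define
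$$z_t=Ax_t+Fe_t,\qquad \xi_t=1+\sum_{j\ge0}\rho^j\|e_{t-j}\|,\qquad P=\sum_{j\ge0}(CA^j)^\top QCA^j\succ0 .$$
Thus $x_{t+1}=z_t+Bu_t$, and an agent that knows $\Theta$ can compute $z_t$ before acting. The stationary variable $\xi_t$ has all moments. Under every policy, $x_t$, $x_{t+1}$, $y_t$ and $z_t$ are $O(\xi_t)$.

**Lemma 2.1 (Optimal Controller).** For each $\Theta\in\mathcal S^+$ there is a convex differentiable function $V=V_\Theta$ with $V(0)=0$ and the following properties. Put
$$q(z,u)=\|u\|_R^2+V(z+Bu),\qquad \kappa_\Theta(z)=\arg\min_{u\in\mathcal U}q(z,u).$$

(a) The feedback $u_t=\kappa_\Theta(z_t)$ is optimal, and
$$J_\star(\Theta)+V(x)=\mathbb E\Big[\|Cx+e_0\|_Q^2+\min_{u\in\mathcal U}q(Ax+Fe_0,u)\Big].$$

(b) We have $\nabla V(x)=2Px+O(1)$. The map $\kappa_\Theta$ is Lipschitz, and
$$\|\nabla V_\Theta(x)-\nabla V_{\Theta'}(x')\|\lesssim\|x-x'\|+(1+\|x'\|)\,\|\Theta-\Theta'\|.$$

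(c) The optimal closed loop has a stationary adapted solution $(x_t^*,z_t^*,y_t^*,u_t^*)_{t\in\mathbb Z}$. For some $\beta<1$, the input $u_t^*$ is within $O(\beta^k)$ in $L^2$ of the input of the same loop started from $x_{t-k}=0$.

Write $\kappa=\kappa_\Theta$ for the true system. Set
$$\mathrm{gap}_t=q(z_t,u_t)-q(z_t,\kappa(z_t)),\qquad \mathcal R(T)=\mathbb E\sum_{t<T}\mathrm{gap}_t .$$

**Lemma 2.2 (Regret Decomposition).** Under every policy, $\|u_t-\kappa(z_t)\|_R^2\le\mathrm{gap}_t\lesssim\xi_t$, and
$$c_t-J_\star=\mathrm{gap}_t+M_t+V(x_t)-V(x_{t+1}), \tag{2}$$
where $M_t$ is a martingale difference with $|M_t|\lesssim\xi_t^2$. Moreover,
$$\mathrm{REGRET}(T)=\mathcal R(T)+O(1),\qquad \mathbb E\sum_{t<T}\|u_t-u_t^*\|^2\lesssim1+\mathcal R(T). \tag{3}$$

Both lemmas are proved in Appendix A.

**Definition 2.1.** The system is *input-rich* if, for every nonzero $\Delta\in\mathbb R^{n\times p}$, the vector $\sum_{j\ge1}CA^{j-1}\Delta\,u^*_{-j}$ is nonzero with positive probability.

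This condition concerns changes in $B$ alone. Without a constraint, it is far from enough for identification. The optimal input is then $u_t=-K_0z_t$ for a matrix $K_0$. A window of $H$ inputs and outputs is a linear function of one state and $H$ innovations. Its covariance has rank at most $n+mH$, so it is singular once $pH>n$.

The loss of identifiability occurs even among systems of order $n$. For every $\Delta$, the system
$$x_{t+1}=Ax_t+Bu_t+Fe_t+\Delta\big(u_t+K_0(Ax_t+Fe_t)\big)$$
produces the same data under that controller. With bounded inputs, this cancellation between the input and the noise is impossible.

## 3 Adaptive Control via SatLqg

A candidate $\theta'\in\mathcal S_0$ is run on the data through its predictor
$$x'_{t+1}=(A'-F'C')x'_t+B'u_t+F'y_t,\qquad x_0'=0 .$$
This defines $e_t(\theta')=y_t-C'x'_t$ and $z_t(\theta')=A'x_t'+F'e_t(\theta')$. The loss on a time interval $I$ is $L_I(\theta')=\sum_{t\in I}\|e_t(\theta')\|^2$.

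We compare models through their impulse responses $G_j=CA^{j-1}B$ and $W_j=CA^{j-1}F$, with $G_0=0$ and $W_0=I$:
$$d(\theta',\theta'')=\sum_{j=1}^{2n}\big(\|G'_j-G''_j\|+\|W'_j-W''_j\|\big).$$

SatLqg works in epochs of doubling length. It probes the system only when its confidence set is too wide.

> **Algorithm 1: SatLqg**
>
> Choose $\sigma_u>0$ with $\{\pm\sigma_u\}^p\subset\mathcal U$, and apply $u_0=u_1=0$. For $\tau=2,4,8,\dots$:
>
> 1. Form $\mathcal C_\tau=\{\theta'\in\mathcal S_0: L_{[0,\tau)}(\theta')\le\min_{\mathcal S_0}L_{[0,\tau)}+\tau^{1/4}\}$.
> 2. If $\mathcal C_\tau$ has $d$-diameter at most $\tau^{-1/4}$, set $I=[0,\tau)$. Otherwise set $I=[\tau,\tau+\lceil\sqrt\tau\rceil)$ and *probe*: during $I$, apply independent inputs uniform on $\{\pm\sigma_u\}^p$.
> 3. Let $\hat\theta$ minimize $L_I$ over $\mathcal S_0$, breaking ties measurably. Let $\hat\Sigma$ be the Frobenius projection of $|I|^{-1}\sum_{t\in I}e_t(\hat\theta)e_t(\hat\theta)^\top$ onto the covariances allowed by Assumption 2.2.
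> 4. For the remaining times $t<2\tau$, apply $u_t=\kappa_{(\hat\theta,\hat\Sigma)}\big(z_t(\hat\theta)\big)$.

Every input lies in $\mathcal U$. Our three main results hold under Assumptions 2.1–2.3.

**Theorem 3.1 (Regret Upper Bound).** For all $T\ge2$, SatLqg has $\mathrm{REGRET}(T)\lesssim\sqrt T$. If $\Theta$ is input-rich, then
$$\mathrm{REGRET}(T)\lesssim\log T,$$
and almost surely the algorithm probes only finitely often. Each bound holds uniformly on a neighborhood of $\Theta$ in $\mathcal S$.

**Theorem 3.2 (Regret Lower Bound).** Let $\mathcal N$ be any neighborhood of $\Theta$ among the systems (1). There is $c>0$ such that, for all large $T$, every policy has regret at least $c\log T$ on some system in $\mathcal N$. If $\Theta$ is not input-rich, the same holds with $c\sqrt T$. The policy may know $T$ and $\mathcal N$.

Hence the minimax regret over any small enough neighborhood of $\Theta$ has order exactly $\log T$ or exactly $\sqrt T$. Input-richness decides which.

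To test this condition, let $\mathcal U(w)=\arg\min_{u\in\mathcal U}w^\top u$. Call $w$ *exposing* if $\mathcal U(w)$ is a single point.

**Theorem 3.3 (Input-Rich Systems).** Suppose that one of the following holds.

(i) $B$ has full column rank, and the first nonzero matrix among $B^\top PF,\ B^\top PAF,\ B^\top PA^2F,\dots$ has an exposing vector in its range.

(ii) $\mathcal U$ is a box, $B^\top PF$ has no zero row, and no two columns of $B$ are proportional.

Then $\Theta$ is input-rich. Moreover, for every $H$, the regressor $\phi_t=(y^*_{t-1},\dots,y^*_{t-H},u^*_{t-1},\dots,u^*_{t-H})$ satisfies $\mathbb E[\phi_t\phi_t^\top]\succ0$.

The last statement is the closed-loop excitation property that Lale et al. (2020a) sought. The theorem covers the following cases.

- If $\mathcal U$ is strictly convex, such as an interval or a ball, every nonzero vector is exposing. So **every** system with $B$ of full column rank has logarithmic regret.
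- For any $\mathcal U$, almost every vector is exposing, since the support function is differentiable almost everywhere. So (i) holds for almost every $B$ when $p\le n$.
- For a box and $n\ge2$, condition (ii) holds for almost every $B$, with any number of inputs.
- For $\mathcal U=\{u:\|u\|_R\le U\}$, the rank condition is also necessary. The optimality conditions put $R\kappa(z)$ in the range of $B^\top$. If $Bb=0$ with $b\ne0$, then $\Delta=ab^\top R$ violates Definition 2.1 for any $a\neq0$.

The constant in the logarithmic bound depends on the size of $\mathcal U$. Suppose $\mathcal U$ contains the ball of radius $U$. Projecting the stationary unconstrained optimal input onto that ball raises the average cost by at most $Ke^{-cU^2}$, with $c,K$ independent of $\mathcal U$. Lower bounds for the unconstrained problem therefore apply, up to an additive constant, until time $e^{cU^2}$. The logarithmic rate is most relevant when the actuator saturates with appreciable probability.

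### 3.1 System Identification

Write $d(\theta')=d(\theta,\theta')$, and let $d_W(\theta')$ be the part of this sum that involves $W$. Put $f_t=(e_t,u_t)$ for $t\ge0$ and $f_t=0$ for $t<0$. Put $\delta_t(\theta')=e_t(\theta')-e_t$.

**Lemma 3.1 (Realization).** There is $\epsilon_0>0$ such that every $\theta'\in\mathcal S_0$ with $d_W(\theta')\le\epsilon_0$ satisfies, after a change of state coordinates,
$$\|(A',C',F')-(A,C,F)\|\lesssim d_W(\theta'),\qquad\|B'-B\|\lesssim d(\theta').$$
For every $\theta'\in\mathcal S_0$ we have $\delta(\theta')=D*f$, where $W'*D=[W-W',\,G-G']$ and
$$D_0=0,\qquad\|D_j\|\lesssim\rho^jd(\theta'),\qquad\sum_j\|D_j\|_F^2\gtrsim d(\theta')^2 .$$

Let $\varepsilon_\tau=d(\hat\theta)+\|\hat\Sigma-\Sigma\|$ be the error of the estimate in epoch $\tau$. It is bounded because $\mathcal S$ is compact. Define
$$Z_I=\Big\|\sum_{t\in I}(e_te_t^\top-\Sigma)\Big\|_F+\sum_{j\ge1}\rho^j\Big\|\sum_{t\in I}e_tf_{t-j}^\top\Big\|_F .$$

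**Lemma 3.2 (Least Squares).** For a deterministic interval $I$, $\mathbb EZ_I^2\lesssim|I|$. For every $I$ and $\theta'\in\mathcal S_0$,
$$\sum_{t\in I}\|\delta_t(\theta')\|^2\le L_I(\theta')-L_I(\theta)+K\,d(\theta')Z_I. \tag{4}$$
In Algorithm 1, $\varepsilon_\tau\lesssim d(\hat\theta)+Z_I/|I|$ and $\mathbb P(\theta\notin\mathcal C_\tau)\lesssim1/\tau$.

### 3.2 Persistence of Excitation

Let $\mathcal P_\tau$ be the event that the algorithm probes in epoch $\tau$.

**Lemma 3.3 (Excitation by Probing).** $\mathbb E[\varepsilon_\tau^2\mathbf 1_{\mathcal P_\tau}]\lesssim\tau^{-1/2}\,\mathbb P(\mathcal P_\tau)+\tau^{-1}$.

**Lemma 3.4 (Excitation in Closed Loop).** Let $\Theta$ be input-rich. There is $\mu>0$ such that, under any policy,
$$\sum_{t<\tau}\|\delta_t(\theta')\|^2\ge\mu\,\tau\,d(\theta')^2\quad\text{for all }\theta'\in\mathcal S_0, \tag{5}$$
except with probability $O\big((\sqrt\tau+\mathcal R(\tau))/\tau\big)$.

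Lemma 3.4 is the central step. It says that, with bounded inputs, controlling the system well is itself an informative experiment.

### 3.3 Adaptive Control

An active constraint can make the gap linear in an arbitrary input error. The input in Step 4 is itself a constrained minimizer, and this keeps its gap quadratic.

**Lemma 3.5 (Certainty Equivalence).** During Step 4, $\mathrm{gap}_t\lesssim\varepsilon_\tau^2\xi_t^2$.

Lemmas 3.1, 3.2 and 3.5 are proved in Appendix B. Lemmas 3.3 and 3.4 are proved in Appendix C.

## 4 Regret Analysis of SatLqg

We first prove the $\sqrt T$ bound. Lemma 3.4 then turns that bound into excitation, which gives the logarithmic bound.

**Proof of Theorem 3.1.** For $t\ge s$,
$$\mathbb E[\xi_t^2\mid\mathcal F_{s-1}]\lesssim1+\rho^{t-s}\xi_{s-1}^2 .$$
Apply this at the start of probing, with $\mathrm{gap}_t\lesssim\xi_t$. Apply it again at the start of Step 4, with Lemma 3.5. Since $\varepsilon_\tau$ is bounded,
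$$\mathcal R(2\tau)-\mathcal R(\tau)\lesssim1+\sqrt\tau\,\mathbb P(\mathcal P_\tau)+\tau\,\mathbb E\varepsilon_\tau^2. \tag{6}$$

*The general bound.* Write $Z=Z_{[0,\tau)}$. If there is no probing and $\theta\in\mathcal C_\tau$, then $d(\hat\theta)\le\tau^{-1/4}$. By Lemma 3.2,
$$\varepsilon_\tau\lesssim\tau^{-1/4}+Z/\tau+\mathbf 1\{\theta\notin\mathcal C_\tau\}\quad\text{on }\mathcal P_\tau^c. \tag{7}$$
Together with Lemma 3.3, this gives $\mathbb E\varepsilon_\tau^2\lesssim\tau^{-1/2}$. The gaps are nonnegative, so summing (6) over epochs gives $\mathcal R(T)\lesssim\sqrt T$ for every $T$.

*Input-rich systems.* Let $\mathcal G$ be the event that (5) holds and $Z\le\mu\tau^{3/4}/(4K)$, with $K$ from (4). Lemma 3.4, the bound just proved and Chebyshev's inequality give $\mathbb P(\mathcal G^c)\lesssim\tau^{-1/2}$.

On $\mathcal G$, inequality (4) shows that every $\theta'\in\mathcal C_\tau$ satisfies $\mu\tau\,d(\theta')^2\le\tau^{1/4}+Kd(\theta')Z$. Hence, for large $\tau$,
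$$d(\theta')\le\frac{KZ}{\mu\tau}+\mu^{-1/2}\tau^{-3/8}\le\tfrac12\tau^{-1/4}.$$
So the algorithm does not probe on $\mathcal G$, and $\mathbb P(\mathcal P_\tau)\lesssim\tau^{-1/2}$. These probabilities are summable over epochs, so probing stops almost surely.

For $\theta'=\hat\theta$ the term $\tau^{1/4}$ is absent. Thus $\varepsilon_\tau\lesssim Z/\tau$ on $\mathcal G$. On $\mathcal G^c$ we use (7) and Lemma 3.3. This gives
$$\mathbb E\varepsilon_\tau^2\lesssim\tau^{-1}+\tau^{-1/2}\,\mathbb P(\mathcal G^c)\lesssim\tau^{-1}.$$
By (6), each epoch contributes $O(1)$. The result follows from (3).

The constants depend on the true system only through $\mu$ and the constants in Lemma 3.1. Appendices B and C show that these are locally uniform. ∎

## 5 Related Works

It is classical that nonlinear feedback can restore closed-loop identifiability (Gustavsson et al., 1977). It is also classical that filtering and control separate under input constraints (Wonham, 1968). Probing only when information is deficient goes back to work on self-tuning regulators (Lai and Wei, 1987).

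Existing logarithmic rates for unconstrained linear quadratic control use prior structure. Cassel et al. (2020) and Jedra and Proutiere (2022) assume that $A$ or $B$ is known. When $A$ is known, they need the optimal gain to have full row rank, and input-richness is analogous to that condition. Vignola et al. (2026) use a controller identifiability condition. Liu (2026) classifies minimax rates for affinely parameterized families of unconstrained LQG systems. In our setting every parameter may vary freely.

For unconstrained LQG, Mania et al. (2019) showed that certainty equivalence has a loss quadratic in the model error. Lemma 3.5 is a counterpart under constraints.

Work on learning under constraints has concentrated on state feedback (Li et al., 2021; Hutchinson et al., 2026). The closest idea is due to Schiffer and Janson (2024). For scalar systems with state constraints, they show that enforcing safety speeds up estimation, and they obtain $\tilde O(\sqrt T)$ regret. These works must also keep the state safe under an uncertain model, which we do not address.

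Several of our tools are borrowed. The weights in Appendix A follow the method of Combes and Thomas (1973), and Shin et al. (2022) prove related decay of sensitivity in deterministic optimization. Lemma 3.1 is a perturbation bound for the Ho–Kalman realization, in the spirit of Oymak and Ozay (2019). The averaging of two-point bounds along a segment in Appendix E.2 also appears in Liu (2026).

## 6 Conclusion

Under a hard input constraint, the optimal local regret of adaptive LQG control has one of two orders. It is $\log T$ on input-rich systems and $\sqrt T$ on all others. On input-rich systems, closed-loop identification eventually suffices without exploration.

Our results concern statistical rates. SatLqg solves nonconvex estimation problems and a Bellman equation in $n$ dimensions, and we do not claim that it is efficient for large $n$. We have not determined the leading constant. Marginally stable systems and constraints on the output are also outside our analysis.

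## References

- Y. Abbasi-Yadkori and C. Szepesvári (2011). Regret bounds for the adaptive control of linear quadratic systems. *COLT*.
- A. Athrey et al. (2024). Regret analysis of learning-based linear quadratic Gaussian control with additive exploration. arXiv:2311.02679.
- A. Cassel, A. Cohen and T. Koren (2020). Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*.
- J.-M. Combes and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*.
- I. Gustavsson, L. Ljung and T. Söderström (1977). Identification of processes in closed loop: identifiability and accuracy aspects. *Automatica*.
- S. Hutchinson, N. Jiang and M. Alizadeh (2026). Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158.
- Y. Jedra and A. Proutiere (2022). Minimal expected regret in linear quadratic control. *AISTATS*.
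- T. L. Lai and C.-Z. Wei (1987). Asymptotically efficient self-tuning regulators. *SIAM Journal on Control and Optimization*.
- S. Lale, K. Azizzadenesheli, B. Hassibi and A. Anandkumar (2020a). Adaptive control and regret minimization in linear quadratic Gaussian (LQG) setting. arXiv:2003.05999.
- S. Lale, K. Azizzadenesheli, B. Hassibi and A. Anandkumar (2020b). Logarithmic regret bound in partially observable linear dynamical systems. arXiv:2003.11227.
- Y. Li, S. Das, J. Shamma and N. Li (2021). Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. Preprint.
- Z. Liu (2026). Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739.
- H. Mania, S. Tu and B. Recht (2019). Certainty equivalence is efficient for linear quadratic control. *NeurIPS*.
- S. Oymak and N. Ozay (2019). Non-asymptotic identification of LTI systems from a single trajectory. *ACC*.
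- J. W. Polderman (1986). On the necessity of identifying the true parameter in adaptive LQ control. *Systems & Control Letters*.
- B. Schiffer and L. Janson (2024). Foundations of safe online reinforcement learning in the linear quadratic regulator: generalized baselines. Preprint.
- S. Shin, M. Anitescu and V. M. Zavala (2022). Exponential decay of sensitivity in graph-structured nonlinear programs. *SIAM Journal on Optimization*.
- M. Simchowitz and D. Foster (2020). Naive exploration is optimal for online LQR. *ICML*.
- M. Simchowitz, K. Singh and E. Hazan (2020). Improper learning for non-stochastic control. *COLT*.
- L. Vignola, M. Zeilinger and B. D. Lee (2026). Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927.
- W. M. Wonham (1968). On the separation theorem of stochastic control. *SIAM Journal on Control*.
- I. Ziemann and H. Sandberg (2022). Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680.

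# Appendix

Appendix A treats the known system. Appendix B covers estimation and certainty equivalence, and Appendix C proves the excitation lemmas. Theorem 3.3 is proved in Appendix D, and Theorem 3.2 in Appendix E.

## A The Constrained Optimal Controller

### A.1 Proof of Lemma 2.1

*Finite horizon.* Let $V_N(x)$ be the least expected cost of $N$ steps from $x_0=x$, over adapted $\mathcal U$-valued inputs. Then $V_0=0$ and
$$V_{N+1}(x)=\mathbb E\Big[\|Cx+e_0\|_Q^2+\min_{u\in\mathcal U}\big\{\|u\|_R^2+V_N(Ax+Fe_0+Bu)\big\}\Big]. \tag{8}$$
Let $u$ be the optimal input, extended by zero, and let $y$ be its output. Put $Q_t=Q\,\mathbf 1\{t<N\}$.

The cost is jointly convex in $x$ and the input process, so $V_N$ is convex. Reusing $u$ from other initial states gives a quadratic upper bound on $V_N$ that touches it at $x$. Hence $V_N$ is differentiable, and
$$\nabla V_N(x)=2\sum_{t\ge0}(CA^t)^\top Q_t\,\mathbb Ey_t. \tag{9}$$
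Varying $u_t$ alone shows that, for every adapted $\mathcal U$-valued $v_t$,
$$\mathbb E\Big\langle Ru_t+\sum_{j\ge1}G_j^\top Q_{t+j}y_{t+j},\ v_t-u_t\Big\rangle\ge0. \tag{10}$$

*Sensitivity.* Compare the problems $(\Theta,x,N)$ and $(\Theta',x',N')$, where $N'\ge N$. Couple their innovations as $\Sigma^{1/2}\omega_t$ and $\Sigma'^{1/2}\omega_t$, with $\omega_t$ standard Gaussian. Put $\nu=u-u'$. Adding the two inequalities (10), each tested at the other optimum, gives
$$\mathbb E\|\nu_t\|_R^2+\sum_{j\ge1}\mathbb E\big\langle Q_{t+j}(G*\nu)_{t+j},\,G_j\nu_t\big\rangle\le K\,r_t\|\nu_t\|_{L^2}, \tag{11}$$
where
$$r_t=\rho^t\|x-x'\|+(1+\|x'\|)\big(\|\Theta-\Theta'\|+\mathbf 1\{N'>N\}\rho^{(N-t)_+}\big).$$
Here we used $\|y_t'\|_{L^2}\lesssim1+\|x'\|$ and
$$\|(y-y'-G*\nu)_t\|_{L^2}\lesssim\rho^t\|x-x'\|+(1+\|x'\|)\|\Theta-\Theta'\|.$$

Let $\|\nu\|_\gamma^2=\sum_{t\ge0}\gamma^{2t}\mathbb E\|\nu_t\|^2$, which is finite because $\nu$ has finite support. Multiply (11) by $\gamma^{2t}$ and sum over $t$. With $G^\gamma_j=\gamma^{-2j}G_j$, the second term becomes
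$$\sum_s\gamma^{2s}\,\mathbb E\big\langle Q_s(G*\nu)_s,(G^\gamma*\nu)_s\big\rangle .$$
This would be nonnegative with $G$ in place of $G^\gamma$. By Young's convolution inequality, it is therefore at least
$$-\|Q\|\Big(\sum_j\gamma^j\|G_j\|\Big)\Big(\sum_j|\gamma^{-j}-\gamma^j|\,\|G_j\|\Big)\|\nu\|_\gamma^2 .$$
The coefficient tends to zero as $\gamma\to1$, uniformly on $\mathcal S^+$. Fix $\beta\in(\rho,1)$ so that its size is at most $\lambda_{\min}(R)/2$ at both $\gamma=\beta$ and $\gamma=1/\beta$. Cauchy–Schwarz then gives
$$\|\nu\|_\gamma\lesssim\|r\|_\gamma\qquad\text{for }\gamma\in\{\beta,1/\beta\}. \tag{12}$$

Take $\gamma=\beta$. Since $\sum_t\rho^t\|(G*\nu)_t\|_{L^2}\lesssim\|\nu\|_\beta$, formula (9) yields
$$\|\nabla V_N^\Theta(x)-\nabla V_{N'}^{\Theta'}(x')\|\lesssim\|x-x'\|+(1+\|x'\|)\big(\|\Theta-\Theta'\|+\mathbf 1\{N'>N\}\beta^N\big).$$

*The limit.* It follows that $V_N-V_N(0)$ converges, with its gradient, to a convex function $V$. The error is $O(\beta^N(1+\|x\|^2))$, and $V$ satisfies the displayed bound in (b). Since $\mathbb Ey_t=CA^tx+O(1)$, formula (9) also gives $\nabla V(x)=2Px+O(1)$.

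Subtract $V_N(0)$ from (8) and let $N\to\infty$. This gives the equation in (a), with $J=\lim_N(V_{N+1}(0)-V_N(0))$ in place of $J_\star$. We identify $J$ with $J_\star$ in A.2.

The function $q$ is strongly convex in $u$, and $\nabla V$ is Lipschitz. So $\kappa$ is Lipschitz, and the finite-horizon feedbacks converge to it locally uniformly. The finite-horizon trajectories therefore converge pathwise to the trajectory under $\kappa$. By dominated convergence,
$$\nabla V(x)=2\sum_{t\ge0}(CA^t)^\top Q\,\mathbb E[y_t\mid x_0=x]\quad\text{under the feedback }\kappa. \tag{13}$$

*Stationarity.* Take $\gamma=1/\beta$, $\Theta'=\Theta$ and $N'=N$ in (12), and let $N\to\infty$. Two trajectories under $\kappa$ with the same innovations then satisfy
$$\|u_t-u_t'\|_{L^2}+\|x_t-x_t'\|_{L^2}\lesssim\beta^t\|x_0-x_0'\|.$$
All states have bounded second moments. Hence the trajectories started from zero at time $-k$ are Cauchy in $L^2$ as $k\to\infty$. Their limit satisfies (c). ∎

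### A.2 Proof of Lemma 2.2

Strong convexity and the optimality of $\kappa(z_t)$ give the lower bound on the gap. The upper bound follows from $\|\nabla V(x)\|\lesssim1+\|x\|$ and compactness of $\mathcal U$.

Put $M_t=\|y_t\|_Q^2+q(z_t,\kappa(z_t))-J-V(x_t)$. The Bellman equation makes this a martingale difference, and $|M_t|\lesssim\xi_t^2$. Identity (2) holds with $J$ in place of $J_\star$. So every policy has expected cost $TJ+\mathcal R(T)+O(1)$. This proves that $J=J_\star$, that $\kappa$ is optimal, and the first part of (3).

Let $\bar u$ be optimal for horizon $T$. Its cost is at least $TJ_\star-O(1)$. The expected cost is strongly convex in the adapted input process, so
$$\mathbb E\sum_{t<T}\|u_t-\bar u_t\|_R^2\le\mathcal R(T)+O(1).$$
Now apply the adapted input $u^*$ to (1). Its output is $y_t^*-CA^tx_0^*$, and (2) shows that the stationary loop has mean cost $J_\star$. Its total cost is therefore $TJ_\star+O(1)$. Hence $\mathbb E\sum_{t<T}\|u^*_t-\bar u_t\|^2=O(1)$. The triangle inequality completes (3). ∎

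### A.3 Two Further Properties

**Lemma A.1.** Under Assumption 2.3, $V$ is strongly convex. If $-R^{-1}B^\top\lambda\in\mathcal U$, there is $z$ with $\kappa(z)=-R^{-1}B^\top\lambda$ and $\nabla V(z+B\kappa(z))=2\lambda$.

*Proof.* The form $\sum_{t<n}\big(\|CA^tx+(G*u)_t\|_Q^2+\|u_t\|_R^2\big)$ is positive definite in $(x,u_0,\dots,u_{n-1})$. So for $N\ge n$, the expected cost minus $c\|x\|^2$ is jointly convex. Hence $V_N-c\|\cdot\|^2$ and $V-c\|\cdot\|^2$ are convex.

In particular, $\nabla V$ is onto. Choose $x$ with $\nabla V(x)=2\lambda$, and put $u=-R^{-1}B^\top\lambda$ and $z=x-Bu$. Then $\nabla_uq(z,u)=0$. ∎

**Lemma A.2.** Let $(\mathsf A,\mathsf F)$ be a controllable pair in dimension $k$, and let $g$ be bounded and continuous. For the recursion $\zeta_{t+1}=\mathsf A\zeta_t+g(\zeta_t)+\mathsf Fe_{t+1}$, the law of $\zeta_k$ has full support from every starting point.

*Proof.* As a function of $(e_1,\dots,e_k)$, the point $\zeta_k$ is a surjective linear map plus a bounded continuous map. Composing with a right inverse of the linear part gives a map $v\mapsto v+\tilde g(v)$, with $\tilde g$ bounded and continuous. This map is onto by Brouwer's theorem. So every nonempty open set has a nonempty open preimage, which has positive Gaussian measure. ∎

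Since $z^*_{t+1}=Az_t^*+AB\kappa(z_t^*)+Fe_{t+1}$, the variable $z_t^*$ has full support.

## B Estimation and Certainty Equivalence

**Proof of Lemma 3.1.** Let $\mathbf O$ and $\mathbf C$ be the $n$-block observability and controllability matrices of $(A,C)$ and $(A,F)$. Both have rank $n$. Let $\mathbf O'$ and $\mathbf C'$ be those of $\theta'$.

The blocks of $\mathbf O'\mathbf C'$ and $\mathbf O'A'\mathbf C'$ are among $W_1',\dots,W'_{2n}$. So the bounded matrices $S=\mathbf C'\mathbf C^\dagger$ and $S_1=\mathbf O^\dagger\mathbf O'$ satisfy
$$(S_1S,\ S_1A'S,\ C'S,\ S_1F')=(I,A,C,F)+O(d_W),\qquad S_1B'=B+O(d).$$
For small $d_W$, the matrix $S$ is invertible and $S^{-1}=S_1+O(d_W)$. This is the required change of coordinates. The constants depend on $\theta$ only through $\|\mathbf O^\dagger\|$ and $\|\mathbf C^\dagger\|$, so they are locally uniform. We shrink $\epsilon_0$ so that the transformed model stays in $\mathcal S^+$ whenever $d\le\epsilon_0$.

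It follows that $\|W_j-W_j'\|+\|G_j-G_j'\|\lesssim\rho^jd$ when $d\le\epsilon_0$. The same bound is immediate when $d>\epsilon_0$.

With all signals set to zero at negative times,
$$y=G*u+W*e=G'*u+W'*e(\theta').$$
The inverse filter of $W'$ has coefficients $I$ and $-C'(A'-F'C')^{j-1}F'$. This gives $\delta=D*f$ and the upper bound on $D_j$. Finally, the first $2n$ coefficients of $W'*D$ involve only $D_1,\dots,D_{2n}$. So $d\lesssim\sum_{j\le2n}\|D_j\|$. ∎

**Proof of Lemma 3.2.** Each sum over $t$ in $Z_I$ is a martingale whose increments have bounded second moments. Minkowski's inequality gives $\mathbb EZ_I^2\lesssim|I|$.

By Lemma 3.1, $\|\sum_Ie_t\delta_t^\top\|_F\lesssim d(\theta')Z_I$. Inequality (4) then follows from
$$L_I(\theta')-L_I(\theta)=\sum_I\|\delta_t\|^2+2\sum_Ie_t^\top\delta_t .$$
At $\theta'=\hat\theta$, it gives $\sum_I\|\delta_t\|^2\lesssim Z_I$. Expand $(e_t+\delta_t)(e_t+\delta_t)^\top$ and use that projection is nonexpansive. This gives $\|\hat\Sigma-\Sigma\|\lesssim Z_I/|I|$.

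For the last claim, write $L=L_{[0,\tau)}$. For fixed $\theta'$, the sequence $\delta_t$ is predictable, and $\Sigma\preceq\bar\sigma I$. Hence
$$\mathbb E\exp\big((L(\theta)-L(\theta'))/(2\bar\sigma)\big)\le1.$$
Take a $\tau^{-2}$-net of $\mathcal S_0$ with $\tau^{O(1)}$ points. Except with probability $\tau^{O(1)}e^{-\tau^{1/4}/(4\bar\sigma)}$, we have $L(\theta)-L(\theta')\le\tau^{1/4}/2$ on the net. Passing from any model to a nearest net point changes $L$ by at most $K\tau^{-2}\sum_{t<\tau}\xi_t^2$. By Markov's inequality, this exceeds $\tau^{1/4}/2$ with probability $O(1/\tau)$. ∎

**Proof of Lemma 3.5.** If $d(\hat\theta)>\epsilon_0$, use $\mathrm{gap}_t\lesssim\xi_t$. Otherwise change the coordinates of $\hat\theta$ as in Lemma 3.1, which does not affect the input. Then $\hat\Theta=(\hat\theta,\hat\Sigma)$ satisfies $\|\hat\Theta-\Theta\|\lesssim\varepsilon_\tau$. Stability of the predictors gives $\|z_t(\hat\theta)-z_t\|\lesssim\varepsilon_\tau\xi_t$.

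Let $g$ and $\hat g$ be the gradients at $u_t$ of the true and estimated objectives, $q(z_t,\cdot)$ and $q_{\hat\Theta}(z_t(\hat\theta),\cdot)$. Lemma 2.1(b) gives $\|g-\hat g\|\lesssim\varepsilon_\tau\xi_t$. Put $v=\kappa(z_t)-u_t$. Since $u_t$ minimizes the estimated objective over $\mathcal U$, we have $\hat g^\top v\ge0$. By strong convexity,
$$\mathrm{gap}_t\le-g^\top v-\|v\|_R^2\le(\hat g-g)^\top v-\|v\|_R^2\le\tfrac14\|\hat g-g\|_{R^{-1}}^2 .\qquad∎$$

## C Persistence of Excitation

**Proof of Lemma 3.3.** Let $I$ be the probing interval, $\ell=|I|$, and $\Gamma=\mathrm{diag}(\Sigma,\sigma_u^2I_p)$. Define
$$X=\sum_{i,j\ge1}\rho^{i+j}\Big\|\sum_{t\in I}\big(f_{t-i}f_{t-j}^\top-\mathbf 1\{i=j\}\Gamma\big)\Big\|_F .$$
Expanding the square and using Lemma 3.1 gives $\sum_I\|\delta_t(\theta')\|^2\ge(c\ell-KX)\,d(\theta')^2$. Combine this with (4) at $\hat\theta$. Since $d$ is bounded, we obtain $\ell\,d(\hat\theta)\lesssim X+Z_I$. By Lemma 3.2, $\ell\varepsilon_\tau\lesssim X+Z_I$ as well.

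Regard the probing inputs as drawn whether or not they are used. Split each inner sum in $X$ and $Z_I$ into the terms that involve only times $\ge\tau$, and the rest. The first part is independent of $\mathcal F_{\tau-1}$ and is a martingale sum with second moment $O(\ell)$. The second part has at most as many terms as the largest lag in that sum, and each term has bounded $L^2$ norm.

Hence $\ell\varepsilon_\tau\lesssim\Xi_1+\Xi_2$ on $\mathcal P_\tau$, where $\Xi_1$ is independent of $\mathcal F_{\tau-1}$, $\mathbb E\Xi_1^2\lesssim\ell$ and $\mathbb E\Xi_2^2\lesssim1$. The lemma follows because $\mathcal P_\tau\in\mathcal F_{\tau-1}$ and $\ell\ge\sqrt\tau$. ∎

**Proof of Lemma 3.4.** Put $f_t^*=(e_t,u_t^*)$ for $t\in\mathbb Z$.

*Step 1: the stationary loop.* We claim that, for some $\mu>0$,
$$\mathbb E\|(D*f^*)_0\|^2\ge4\mu\,d(\theta')^2\quad\text{for all }\theta'\in\mathcal S_0. \tag{14}$$
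Suppose not. Then along a sequence of models with $d=d(\theta')>0$, we have $(D*f^*)_0/d\to0$ in $L^2$. The filters $W'$ are uniformly summable. By stationarity, also
$$\frac1d\big((W-W')*e+(G-G')*u^*\big)_0\to0\quad\text{in }L^2 .$$
The normalized coefficients are $O(\rho^j)$, so along a subsequence they converge in $\ell^1$ to a pair $(a,b)$. The definition of $d$ gives $(a,b)\neq0$. In the limit,
$$(a*e)_0=-(b*u^*)_0\quad\text{almost surely}.$$
The left side is Gaussian with covariance $\sum_ja_j\Sigma a_j^\top$. The right side is bounded. Therefore $a=0$.

Thus $d_W/d\to0$, and $d_W\to0$ because $d$ is bounded. In the coordinates of Lemma 3.1, for each $j$,
$$G_j-G_j'=CA^{j-1}(B-B')+O(d_W),$$
and $(B-B')/d$ is bounded. Along a further subsequence this ratio converges to some $\Delta$, and $b_j=CA^{j-1}\Delta$. Now $b\ne0$ and $(b*u^*)_0=0$, which contradicts input-richness. This proves (14).

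The same argument applies if the true system also varies, along a sequence tending to $\Theta$. Under the coupling of Appendix A, $f_0^*$ then converges in $L^2$. Indeed, Lemma 2.1(c) approximates $u_0^*$ uniformly by the input of a finite trajectory, and that input is continuous in the system by Lemma 2.1(b). So one $\mu$ works on a neighborhood of $\Theta$.

*Step 2: the actual trajectory.* Define
$$X_1=\sum_{i,j\ge1}\rho^{i+j}\Big\|\sum_{t=0}^{\tau-1}\big(f^*_{t-i}f^{*\top}_{t-j}-\mathbb Ef^*_{t-i}f^{*\top}_{t-j}\big)\Big\|_F,\qquad X_2=\sum_{t=0}^{\tau-1}\Big(\sum_{j\ge1}\rho^j\|f_{t-j}-f^*_{t-j}\|\Big)^2 .$$
Use (14), Lemma 3.1 and $\|v\|^2\ge\frac12\|v^*\|^2-\|v-v^*\|^2$. Simultaneously for all $\theta'$,
$$\sum_{t<\tau}\|\delta_t(\theta')\|^2\ge\big(2\mu\tau-K(X_1+X_2)\big)\,d(\theta')^2 .$$

By (3), $\mathbb EX_2\lesssim1+\mathcal R(\tau)$. To bound $X_1$, note that inputs are bounded, so the approximation in Lemma 2.1(c) has $L^4$ error $O(\beta^{k/2})$. Hence $f^*_{t-i}f^{*\top}_{t-j}$ is within $O(\beta^{k/2})$ in $L^2$ of a function of $k+|i-j|+1$ consecutive innovations. Its autocovariances decay geometrically beyond lag $|i-j|$. Its sum over $t<\tau$ therefore has variance $O((1+|i-j|)\tau)$, and $\mathbb EX_1\lesssim\sqrt\tau$.

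Markov's inequality for the event $K(X_1+X_2)>\mu\tau$ completes the proof. ∎

## D Input-Rich Systems, Proof of Theorem 3.3

We first show that the optimal inputs satisfy no finite linear relation. Suppose that
$$\sum_{j=0}^kb_j^\top u^*_{t-j}=0\quad\text{almost surely},\qquad b_0\neq0. \tag{15}$$
Let $r$ be the least integer with $B^\top PA^rF\ne0$. It exists because $(A,F)$ is controllable and $B^\top P\ne0$. Under either hypothesis, some $\bar w=B^\top PA^rF\bar\eta$ is exposing. In case (ii), $r=0$ and we choose $\bar w$ with no zero coordinate. Write $\mathcal U(\bar w)=\{\bar v\}$ and put $N=k+r+1$.

The vector $(z_0^*,e_1,\dots,e_N)$ has full support, and $\kappa$ is continuous. Hence $\sum_jb_j^\top\kappa(z_{N-j})=0$ along the closed loop for every choice of $(z_0,e_1,\dots,e_N)$.

*Large trajectories.* Fix $(\zeta_0,\eta_1,\dots,\eta_N)$, and put $\zeta_t=A\zeta_{t-1}+F\eta_t$ and $w_t=B^\top P\zeta_t$. Run the closed loop with $z_0=s\zeta_0$ and $e_t=s\eta_t$, and let $s\to\infty$. Then $z_t=s\zeta_t+O(1)$. By Lemma 2.1(b), $\nabla_uq(z_t,u)=2sw_t+O(1)$ uniformly on $\mathcal U$. So all limit points of $\kappa(z_t)$ lie in $\mathcal U(w_t)$. We conclude that, for every linear trajectory $\zeta$,
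$$\sum_{j=0}^kb_j^\top v_{N-j}=0\quad\text{for some }v_t\in\mathcal U(w_t). \tag{16}$$

The matrix $[A\ \ F]$ has full row rank, so each $\zeta_t$ is a surjective linear function of $(\zeta_0,\eta)$. Under either hypothesis, $B^\top P\zeta$ is exposing for almost every $\zeta$. So almost every trajectory has all $w_t$ exposing. The endpoints $\zeta_N$ of these trajectories are dense in $\mathbb R^n$.

*Isolating the last term.* Fix such a trajectory, with its unique points $v_t$. Add $s\bar\eta$ to $\eta_{N-r}$. By the choice of $r$, this replaces $w_N$ by $w_N+s\bar w$ and leaves every earlier $w_t$ unchanged. By (16), some $v(s)\in\mathcal U(w_N+s\bar w)$ satisfies $b_0^\top v(s)=b_0^\top v_N$. As $s\to\infty$, $v(s)\to\bar v$. Therefore
$$b_0^\top v_N=b_0^\top\bar v\quad\text{for a dense set of }\zeta_N .$$

In case (i), $B^\top P$ is onto, so we can let $w_N$ tend to $b_0$ and to $-b_0$. The minimum and maximum of $b_0^\top u$ over $\mathcal U$ are then equal. This is impossible because $\mathcal U$ has an interior.

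In case (ii), the rows of $B^\top P$ define distinct hyperplanes. Moving $\zeta_N$ across the $i$-th hyperplane alone changes exactly the $i$-th coordinate of $v_N$. So every coordinate of $b_0$ is zero. In both cases, (15) is impossible.

*Conclusion.* Suppose that the filter $(CA^{j-1}\Delta)_{j\ge1}$ annihilates $u^*$ for some $\Delta\ne0$. This filter is nonzero by observability. Multiplying its transfer function by the characteristic polynomial of $A$ gives a nonzero finite filter that annihilates $u^*$. A nonzero row of it gives (15), after a time shift. Hence the system is input-rich.

Finally, suppose that $a^\top\phi_t=0$ almost surely. Since $y^*=W*e+G*u^*$, this variable is a Gaussian variable plus a bounded one. If any output coefficient of $a$ were nonzero, the most recent one would give the Gaussian part positive variance. So $a$ involves only inputs, and $a=0$ because (15) is impossible. ∎

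## E Lower Bounds, Proof of Theorem 3.2

We apply the preceding lemmas with $\mathcal S$ a small neighborhood of $\Theta$.

### E.1 Systems That Are Not Input-Rich

Choose $\Delta\neq0$ so that $G^\Delta*u^*=0$, where $G^\Delta_j=CA^{j-1}\Delta$. Let $\Theta_s$ be $\Theta$ with $B$ replaced by $B+s\Delta$.

*Step 1: the perturbed system has a lower optimal cost.* Put $\lambda_t=\frac12\nabla V(x^*_{t+1})$, which is a continuous function of $z_t^*$. Apply Lemma A.1 with a small $\lambda$ such that $\Delta^\top\lambda\ne0$. It gives a closed ball $\mathcal B$ such that $u_t^*$ is interior to $\mathcal U$ and $\Delta^\top\lambda_t\neq0$ whenever $z_t^*\in\mathcal B$. This event has positive probability by Lemma A.2.

Let $v_t=-\eta\Delta^\top\lambda_t\mathbf 1\{z_t^*\in\mathcal B\}$, where $\eta>0$. For small $s$, the input $u^*+sv$ is feasible. Its stationary output on $\Theta_s$ is $y^*+s(G+sG^\Delta)*v$. By stationarity and (13), its mean cost is
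$$J_\star(\Theta)+2s\,\mathbb E\langle Ru_0^*+B^\top\lambda_0,v_0\rangle+2s^2\,\mathbb E\langle\Delta^\top\lambda_0,v_0\rangle+O\big(s^2\mathbb E\|v_0\|^2\big).$$
The term linear in $s$ vanishes, because $Ru_0^*+B^\top\lambda_0=0$ when $u_0^*$ is interior. The next term is negative and of order $\eta s^2$, and the last is $O(\eta^2s^2)$. Fix $\eta$ small. By (2), the mean cost of any stationary adapted feasible input is at least $J_\star(\Theta_s)$. Thus, for all small $s$,
$$J_\star(\Theta_s)\le J_\star(\Theta)-c_1s^2\qquad\text{with }c_1>0. \tag{17}$$

*Step 2: low regret gives little information.* On any history, the two predictions of $y_t$ differ by $s(W^{-1}*G^\Delta*u)_t$. Here $W^{-1}$ is the inverse filter, and $u$ is zero at negative times. We may replace $u$ by $u-u^*$ in this expression. The chain rule and (3) bound the divergence between the two laws of the first $T$ steps:
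$$\mathrm{KL}(\mathbb P_\Theta\,\|\,\mathbb P_{\Theta_s})\lesssim s^2\big(1+\mathcal R_\Theta(T)\big). \tag{18}$$

*Step 3: the realized cost separates the systems.* Suppose a policy has regret at most $\epsilon\sqrt T$ on $\mathcal N$, with $\epsilon\le1$. By (2), there is $K_1$, independent of $\epsilon$ and of small $s$, such that
$$\mathbb E_{\Theta_s}\Big|\sum_{t<T}c_t-TJ_\star(\Theta_s)\Big|\le K_1\sqrt T .$$
Take $s^2=20K_1/(c_1\sqrt T)$. Consider the event $\sum_{t<T}c_t>TJ_\star(\Theta)-10K_1\sqrt T$. By Markov's inequality and (17), it has probability at least $0.9$ under $\Theta$ and at most $0.1$ under $\Theta_s$. But (18) bounds the divergence by $K(\epsilon+T^{-1/2})$. This contradicts Pinsker's inequality for small $\epsilon$ and large $T$. ∎

### E.2 All Systems

Assumption 2.3 is an open condition. The conditions that $B\neq0$ and that $A$ and $A-FC$ have disjoint spectra hold outside a proper algebraic set. Moving $\Theta$ within $\mathcal N$, we may assume them.

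*Step 1: a family with one feedback law.* For $0\le s\le s_0$, with $s_0$ small, let
$$\Theta_s=\big(A,B,C,(1+s)F,(1+s)^{-2}\Sigma\big).$$
The noise entering the state has the same law for all $s$. By (8), these systems share $V$ and $\kappa$. They differ in the value $z_t^s$ that they compute from a given history.

Write $z_t^{s+h}=z_t^s+hw_t$. Subtracting the two predictors shows that, under $\Theta_s$ and any policy,
$$w_t=\big(A-(1+s+h)FC\big)w_{t-1}+Fe_t .$$

*Step 2: the optimal inputs differ on an open set.* Let $z^\circ$ minimize $V$, so that $\kappa(z^\circ)=0$. Choose $w^\circ=Ba\ne0$. Let $\mathcal B$ be a small open ball around $(z^\circ,w^\circ)$. For $(z,w)\in\mathcal B$ and small $h>0$, both $\kappa(z)$ and $\kappa(z+hw)$ are interior minimizers. Since $\nabla_uq$ is Lipschitz,
$$\|\kappa(z+hw)-\kappa(z)\|\gtrsim\|B^\top g\|,\qquad g=\nabla V(x+hw)-\nabla V(x),\quad x=z+B\kappa(z).$$
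Strong convexity of $V$ gives $w^\top g\ge ch\|w\|^2$, and smoothness gives $\|g\|\le Kh\|w\|$. If $\mathcal B$ is small enough, then $a^\top B^\top g=w^\top g+(w^\circ-w)^\top g\gtrsim h$. Hence
$$\|\kappa(z+hw)-\kappa(z)\|\gtrsim h\quad\text{on }\mathcal B. \tag{19}$$

*Step 3: a good policy visits this set.* Put $r_t(s)=\mathbb E_{\Theta_s}\|u_t-\kappa(z_t^s)\|^2$. Under every policy, $(z^s_{t-2n},w_{t-2n})$ lies in a fixed compact ball with probability at least $1/2$. From that point, consider the continuation that applies $\kappa$ for $2n$ steps with the actual innovations.

The pair $(\mathrm{diag}(A,A-FC),[F^\top\ F^\top]^\top)$ is controllable, since its blocks are controllable and have disjoint spectra. By Lemma A.2, at $s=h=0$ the continuation has positive probability of ending in the open ball concentric with $\mathcal B$ of half its radius. This probability is lower semicontinuous in the starting point and in $(s,h)$. By compactness, it is at least $2c_0>0$ for all starting points in the fixed ball and all small $s,h$.

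Since $\kappa$ is Lipschitz, the actual endpoint differs from that of the continuation by at most $K\sum_{j=1}^{2n}\|u_{t-j}-\kappa(z^s_{t-j})\|$. Markov's inequality gives
$$\mathbb P_{\Theta_s}\big((z_t^s,w_t)\in\mathcal B\big)\ge c_0-K\sum_{j=1}^{2n}r_{t-j}(s). \tag{20}$$

*Step 4: testing at every time.* Under $\Theta_s$ and $\Theta_{s+h}$, the conditional means of $y_t$ differ by $hCw_{t-1}$, and the covariances differ by $O(h)$. So the laws of the history through time $t$ have divergence $O(h^2t)$. Take $h=h_t=\eta/\sqrt t$, with $\eta$ small enough that their total variation distance is at most $c_0/2$.

On the event in (20), inequality (19) gives
$$\|u_t-\kappa(z_t^s)\|^2+\|u_t-\kappa(z_t^{s+h})\|^2\gtrsim h^2 .$$
Integrating against the minimum of the two laws yields
$$r_t(s)+r_t(s+h_t)\gtrsim h_t^2\Big(\frac{c_0}2-K\sum_{j=1}^{2n}r_{t-j}(s)\Big).$$
So there is $t_0$ such that, for all $t\ge t_0$ and $s\le s_0/2$,
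$$r_t(s+h_t)+\sum_{j=0}^{2n}r_{t-j}(s)\gtrsim\frac1t .$$
Integrate over $s\in[0,s_0/2]$ and sum over $t_0\le t<T$. This gives
$$\int_0^{s_0}\sum_{t<T}r_t(s)\,ds\gtrsim\log(T/t_0).$$
By Lemma 2.2, for all large $T$, some $\Theta_s$ has regret at least $c\log T$. ∎
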